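# Large-Scale Joint Blind Source Separation with a Fixed Number of Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Identifiability theory for joint blind source separation lets the number of samples $T$ grow and takes different sources to be independent over those samples. In large imaging studies $T$ is fixed, source maps overlap, and only the number of datasets $K$ grows. We study this regime, assuming that each dataset has its own mixing matrix and draws its $N$ source vectors independently from $N$ unknown laws on $\mathbb R^T$. We prove that a weighted distribution of the datasets' row spaces determines all $N$ laws, up to order and sign, in two nonparametric models. In the first, sources have unit norm and generic smooth positive densities, the mixing determinants are nonrandom and bounded away from zero and infinity, and $T\ge2N+2$. In the second, mixing is arbitrary and each source is a signal plus white Gaussian noise, where the signals span at most $T-N$ dimensions and their second moments satisfy a rank condition. Consequently, a coreset of size independent of $K$ separates new datasets almost as well as the best mixing-invariant rule that knows the laws (given, in the first model, a compact class containing them). Under stronger assumptions in the second model, an analytic $O(K)$ method estimates the second moments at rate $K^{-1/2}$.**

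***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Identifiability, Grassmannian, Coresets.**

## I. Introduction

Joint blind source separation (JBSS) factors each of $K$ datasets into $N$ sources and aligns these across datasets. Sources with a common index form a source component vector (SCV). Independent vector analysis (IVA) [1], [2] and its Gaussian version IVA-G [3] perform JBSS by making different SCVs independent. Their identifiability theory, like that of independent component analysis [4], presumes that the statistics of the $T$ samples are known, which in practice means $T\to\infty$ with $K$ fixed.

Large functional magnetic resonance imaging (fMRI) studies are in the opposite regime. The samples are voxels, whose number is set by the scanner. Maps of different networks overlap, so the SCVs are correlated. Once $K>T$, the IVA-G cost is not even finite, because its $K\times K$ sample covariances are singular. Each new dataset also brings $N^2$ new unknowns, which makes this an incidental parameter problem in the sense of Neyman and Scott [5].

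Gabrielson, Yang, Vu, Calhoun and Adali [6] handle large $K$ by running IVA-G on a subset and regressing the other datasets onto it. They represent a dataset by its *projection embedding*, the projector onto its row space, and select a weighted subset, or *coreset*, that matches the mean embedding. Their identifiability analysis assumes $T\to\infty$, uncorrelated SCVs, and an exactly separated subset. They leave open a non-Gaussian, sample-dependent extension, for which they suggest the name "coreIVA".

Their viewpoint raises a basic question. *If datasets are points on a Grassmannian, does the distribution of these points determine the source distributions when $T$ is fixed?* We show that it does under explicit conditions, provided that the $N$ sources vary independently from one dataset to the next. The contributions are as follows.

- For unit-norm sources with generic smooth positive densities, $T\ge2N+2$ samples identify all source laws, provided the mixing determinants are nonrandom and bounded away from zero and infinity (Theorem 1). For $T\le N$ the embeddings carry no information.
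- For signals of total rank at most $T-N$ in white Gaussian source noise, a rank condition on second moments identifies the entire signal laws, under arbitrary mixing (Theorem 2).
- In these models, a coreIVA with a coreset of size independent of $K$ comes within any $\varepsilon$ of an oracle that knows the laws (Theorem 3). The first model requires a known compact class of densities.
- With fourth moments and stronger rank conditions, the second moments in the noisy model can be estimated analytically in $O(K)$ time, without separating any dataset (Theorem 4).

Population laws for source maps are used in hierarchical fMRI models [7]–[9], but we know of no identifiability theorem for them at fixed $T$. Xu et al. [10] identify dependent components from the exact covariances of several domains, which must share one mixing matrix up to column scaling. Closest to our asymptotic regime is the Procrustes problem of Pumir, Singer and Boumal [11]. There one fixed matrix is observed in noise under many unknown orthogonal maps, and it is recoverable only up to such a map. Variability of the sources is what removes this ambiguity.

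Section II formulates the problem. Section III proves a unique factorization result, and Section IV derives the identifiability conditions from it. Sections V and VI give the coreset and analytic methods. Section VII examines example populations, and Section VIII concludes.

## II. JBSS Problem Formulation

Fix $N\ge2$ and $T$. We observe
$$X^{[k]}=A^{[k]}S^{[k]}\in\mathbb R^{N\times T},\qquad k=1,\dots,K,\tag{1}$$
where the $A^{[k]}$ are unknown and invertible. The $S^{[k]}$ are independent copies of a matrix $S$ whose rows $s_1,\dots,s_N\in\mathbb R^T$ are **independent random vectors**.

The entries within a row need not be independent or identically distributed. For example, $s_n$ may be a group map plus a subject-specific deviation, and different group maps may be highly correlated. Signs can be absorbed into $A^{[k]}$, so we take all laws to be symmetric. A *population* $\mu=(\mu_1,\dots,\mu_N)$ follows one of two models.

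**Standardized model.** Here $T\ge2N+2$, and $s_n$ is a unit vector whose law $\mu_n$ has a positive, even, $C^\infty$ density $f_n$ on the sphere $\mathbb S$. The numbers $|\det A^{[k]}|$ are nonrandom and bounded away from $0$ and $\infty$. Dataset $k$ receives the weight
$$\lambda_k=\det\big(X^{[k]}X^{[k]\top}\big)^{-3/2}.$$

**Noisy model.** Here $s_n=v_n+e_n$, where the signal $v_n$ has any symmetric law $\mu_n$, and $e_n\sim\mathcal N(0,I_T)$ is independent of it. The supports of the $\mu_n$ span an unknown subspace $\mathcal V$ of dimension $r\le T-N$. The $A^{[k]}$ are unrestricted and may depend on the sources, so prewhitened data are covered. The weights are $\lambda_k=1$.

The projection embedding $P^{[k]}=X^{[k]\top}(X^{[k]}X^{[k]\top})^{-1}X^{[k]}$ does not depend on $A^{[k]}$. We identify it with the row space, and write $P$ for the embedding of $S$. Our statistic is the probability measure
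$$Q_K=\sum_k\lambda_k\,\delta_{P^{[k]}}\Big/\sum_k\lambda_k .\tag{2}$$
By the strong law of large numbers with bounded weights, $Q_K$ almost surely converges weakly to a measure $Q_\mu$ that does not involve the mixing matrices. In the noisy model, $Q_\mu$ is the law of $P$. In the standardized model,
$$\int\varphi\,dQ_\mu=\frac{\mathrm E\{\mathrm{vol}(S)^{-3}\varphi(P)\}}{\mathrm E\{\mathrm{vol}(S)^{-3}\}},\qquad \mathrm{vol}(S)=\det(SS^\top)^{1/2}.\tag{3}$$
Section IV.A shows that these expectations are finite.

A *mixing-invariant rule* $\psi$ estimates each source $s_n$ by a nonzero vector $\psi_n(P)$ in the row space. Its risk is
$$\mathcal R(\psi)=\frac1N\sum_n\mathrm E\{\sin^2\angle(\psi_n(P),s_n)\}.$$
The minimum $\mathcal R^*$ is attained by the *oracle* $\psi^\mu$, which returns a principal eigenvector of $\mathrm E\{s_ns_n^\top/\|s_n\|^2\mid P\}$.

| Symbol | Meaning |
|---|---|
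| $K_b$ | number of datasets in the coreset |
| $\Psi=\mathrm E\{P\}$ | mean projection embedding |
| $M_n=\mathrm E\{v_nv_n^\top\}$ | second moment of the $n$th signal ($T\times T$) |
| $\Pi$ | orthogonal projector onto $\mathcal V$ |
| $\Lambda^pB$ | matrix of all $p\times p$ minors of $B$ |

Table 1. Further notation.

## III. Unique Factorization

We will see that $Q_\mu$ determines a product of $N$ functions, one for each source. This section shows how to recover the factors.

### A. Sums of minors

Call matrices $J_1,\dots,J_N$ of equal size **diverse** if
$$\dim\sum_{m,n\in\mathcal I}\mathrm{range}(J_m-J_n)\ \ge\ 2|\mathcal I|-1\tag{4}$$
for every $\mathcal I\subseteq\{1,\dots,N\}$ with $|\mathcal I|\ge2$. This is an open condition.

**Lemma 1.** *If $J_1,\dots,J_N$ are diverse and $\sum_{n=1}^N\Lambda^pJ_n=\sum_{n=1}^N\Lambda^pJ'_n$ for all $p\ge1$, then the $J'_n$ are a permutation of the $J_n$.*

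This is a uniqueness statement of Kruskal type [12]. Condition (4) resembles the criterion of Lovitz and Petrov [13] for product tensors, and a Kruskal theorem for alternating tensors appears in [14]. The case $N=2$ is the algebra behind the Beez–Killing rigidity theorem, which Allendoerfer extended in [15].

We use Rado's theorem [16]: if any $p$ members of a finite family of subspaces span at least $p$ dimensions, for every $p$, then one can choose linearly independent vectors, one from each member.

*Proof:* The $J_n$ are distinct, so by symmetry it suffices to find $J_1$ among the $J'_n$. List $J_2,\dots,J_N,J'_1,\dots,J'_N$ as $G_1,\dots,G_{2N-1}$. For a set $\mathcal J$ of indices, put
$$E_{\mathcal J}=\sum_{j\in\mathcal J}\mathrm{range}(J_1-G_j).$$
Choose $\mathcal J$ to maximize $|\mathcal J|-\dim E_{\mathcal J}$, taking $\mathcal J=\emptyset$ if the maximum is $0$. Let $\pi$ be the quotient map modulo $E_{\mathcal J}$.

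By maximality, the spaces $\pi(\mathrm{range}(J_1-G_j))$, $j\notin\mathcal J$, satisfy Rado's condition. Choose $x_j$ so that the vectors $\pi((J_1-G_j)x_j)$ are independent, and define
$$\Phi(J)=\bigwedge_{j\notin\mathcal J}\pi\big((J-G_j)x_j\big).$$
Expanding the wedge product shows that $\Phi$ is an affine function of the minors of $J$. Hence $\sum_n\Phi(J_n)=\sum_n\Phi(J'_n)$.

For $j\notin\mathcal J$ we have $\Phi(G_j)=0$. For $j\in\mathcal J$ we have $\pi G_j=\pi J_1$, so $\Phi(G_j)=\Phi(J_1)\ne0$. Therefore, if $\mathcal J$ indexes $\ell$ unprimed matrices, it indexes $\ell+1$ primed ones. In particular it is nonempty, so the maximum is positive and $\dim E_{\mathcal J}\le2\ell$.

If $\ell\ge1$, then (4), applied to $J_1$ and those $\ell$ matrices, gives $\dim E_{\mathcal J}\ge2\ell+1$, a contradiction. So $\ell=0$ and $E_{\mathcal J}=0$, and the single primed matrix equals $J_1$. ∎

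### B. John's equations

For a smooth function $F$ of a matrix $U$, write $\partial_{ta}=\partial/\partial U_{ta}$, and let $\nabla F$ be the matrix of first derivatives. *John's equations* [17] are
$$\partial_{ta}\partial_{t'b}F=\partial_{t'a}\partial_{tb}F\qquad\text{for all }t,t',a,b.\tag{5}$$

**Lemma 2.** *If $F>0$ satisfies (5), then for any rows $t_1,\dots,t_p$ and columns $a_1,\dots,a_p$,*
$$\big[\det(\partial_{t_ia_j})\big]\log F=(-1)^{p-1}(p-1)!\,\det\big(\partial_{t_ia_j}\log F\big).\tag{6}$$

*Proof:* The left side is $\sum_\sigma\mathrm{sgn}(\sigma)\,\partial_{t_{\sigma(1)}a_1}\cdots\partial_{t_{\sigma(p)}a_p}\log F$. Faà di Bruno's formula expands each derivative over the partitions of $\{1,\dots,p\}$. A partition with $m$ blocks contributes $(-1)^{m-1}(m-1)!\,F^{-m}$ times one derivative of $F$ for each block. If a block contains $j\ne j'$, then by (5) exchanging $\sigma(j)$ and $\sigma(j')$ preserves this contribution and reverses $\mathrm{sgn}(\sigma)$. Only the partition into singletons survives. ∎

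Call positive smooth functions $F_1,\dots,F_N$ on a connected open set of matrices **regular** if

1. the matrices $\nabla\log F_n(U)$ are diverse for a dense set of $U$, and
2. for $m\ne n$, $\nabla\log(F_m/F_n)$ does not vanish to infinite order at any point.

For real-analytic functions, diversity at a single point implies both conditions.

**Proposition 1 (unique factorization).** *Let $F_n$ and $F'_n$, $1\le n\le N$, be positive smooth solutions of (5), with $\prod_nF'_n$ a constant multiple of $\prod_nF_n$. If the $F_n$ are regular, then after reordering, $F'_n=c_nF_n$ for constants $c_n$.*

*Proof:* Put $J_n=\nabla\log F_n$ and $J'_n=\nabla\log F'_n$. The left side of (6) is linear in $\log F$ and annihilates constants, so $\sum_n\Lambda^pJ_n=\sum_n\Lambda^pJ'_n$ for every $p$. By Lemma 1 the two lists agree up to order on a dense set. By continuity, $\prod_n\|J'_j-J_n\|_{\mathrm F}^2\equiv0$ for each $j$.

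Fix $j$. Formal power series have no zero divisors, so at each point some $J'_j-J_n$ vanishes to infinite order. The $N$ sets on which this happens are closed, and they are disjoint by condition 2. By connectedness one of them is the whole domain. Thus $J'_j\equiv J_{n(j)}$. Evaluating at a diverse point shows that $j\mapsto n(j)$ is a bijection, and integration finishes the proof. ∎

## IV. Identifiability Conditions

In the standardized model, define for $T\times3$ matrices $U$ of rank 3
$$F_n(U)=\det(U^\top U)^{-1/2}\int_{\mathbb S\cap U^\perp}f_n ,\tag{7}$$
where $U^\perp$ is the orthogonal complement of the columns. Integrals over spheres and Grassmannians are with respect to the uniform probability measure. Up to a constant, $F_n(U)$ is the density of $U^\top s_n$ at zero. We call $\mu$ regular if these $F_n$ are.

**Theorem 1 (standardized model).** *Let $T\ge2N+2$.*

*(a) If $\mu$ is regular and $\mu'$ is any population of the standardized model with $Q_{\mu'}=Q_\mu$, then $\mu'$ is a permutation of $\mu$.*

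*(b) The regular populations form a dense $G_\delta$ set in the $C^\infty$ topology. They include every population with real-analytic densities for which the $\nabla\log F_n(U)$ are diverse at one $U$.*

**Theorem 2 (noisy model).** *Suppose that $M_1,\dots,M_N$ are finite and diverse. If $\mu'$ is any population of the noisy model with $Q_{\mu'}=Q_\mu$, then $\mu'$ is a permutation of $\mu$.*

Theorem 2 needs no smoothness, and it places no moment or rank condition on $\mu'$. Its hypothesis holds, for instance, if every difference $M_m-M_n$ has rank at least $2N-1$. It also holds if the $M_n$ have linearly independent ranges of dimension at least 2, whatever the angles between them, since $\mathrm{range}(M_m-M_n)$ is then the sum of the two ranges.

### A. Standardized model

The idea is that the event $XU=0$ is unaffected by mixing and is the intersection of the $N$ independent events $U^\top s_n=0$. The weights $\lambda_k$ supply the Jacobian needed to work with this null event.

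*Proof of Theorem 1(a):* The Blaschke–Petkantschin formula [18, Thm. 7.2.1], written in polar coordinates, states the following. For a subspace $E$ of dimension $q\ge N$ and measurable $h\ge0$,
$$\int_{(\mathbb S\cap E)^N}h=c_{q,N}\int_{L\subseteq E}\ \int_{(\mathbb S\cap L)^N}h\cdot\mathrm{vol}^{\,q-N},\tag{8}$$
where $L$ ranges over $N$-dimensional subspaces.

Apply (8) to (3) with $E=\mathbb R^T$. The expectations in (3) are then seen to be finite, and $Q_\mu$ has a density proportional to the continuous function
$$\rho(L)=\int_{(\mathbb S\cap L)^N}\mathrm{vol}(S)^{T-3-N}\prod_nf_n(s_n).\tag{9}$$
So $Q_\mu$ determines $\rho$ everywhere, up to a constant. Now apply (8) with $E=U^\perp$ and $q=T-3$:
$$c_{T-3,N}\int_{L\subseteq U^\perp}\rho(L)=\prod_n\int_{\mathbb S\cap U^\perp}f_n .\tag{10}$$
Thus $Q_\mu$ determines $\prod_nF_n$ up to a constant.

To check (5), let $g_n(x)=\chi(\|x\|)f_n(x/\|x\|)$, where $\chi\ge0$ is a nonzero smooth function with compact support in $(0,\infty)$. By Fourier inversion, $F_n(U)$ is a constant multiple of $\int_{\mathbb R^3}\hat g_n(U\xi)\,d\xi$. Since $\hat g_n$ is a Schwartz function, we may differentiate under the integral:
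$$\partial_{ta}\partial_{t'b}F_n\ \propto\ \int\xi_a\xi_b\,(\partial_t\partial_{t'}\hat g_n)(U\xi)\,d\xi .$$
This is symmetric in $t$ and $t'$. The same holds for the functions $F'_n$ of $\mu'$.

The rank-3 matrices form a connected set, so Proposition 1 gives $F'_n=c_nF_n$ after reordering. Hence $f'_n-c_nf_n$ has mean zero on every $\mathbb S\cap U^\perp$, and by averaging, on every equator. The Funk transform is injective on even functions [19], so $f'_n=c_nf_n$. Both are probability densities, so $c_n=1$. ∎

*Proof of Theorem 1(b):* If $f_n$ is analytic then so is $F_n$, because $U^\perp$ locally has an orthonormal basis depending analytically on $U$. This proves the last assertion.

Next we construct one regular population. For small $\eta>0$ let
$$f^0_n(s)=1+\eta\,s^\top C_ns,\qquad C_n=\begin{bmatrix}0&B_n^\top\\B_n&0\end{bmatrix},\quad B_n\in\mathbb R^{(T-3)\times3}.$$
The integral in (7) equals $1-\eta\,\mathrm{tr}\big(C_nU(U^\top U)^{-1}U^\top\big)/(T-3)$. At $U_0=[I_3\ \ 0]^\top$ this gives
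$$\nabla\log F^0_n(U_0)=-\begin{bmatrix}I_3\\2\eta B_n/(T-3)\end{bmatrix}.$$
For generic $B_n$, the dimension in (4) is $\min(T-3,\,3|\mathcal I|-3)\ge2|\mathcal I|-1$.

Populations with polynomial densities $f_n$ are dense. For the mixture $(1-t)f_n+tf_n^0$, the gradients at $U_0$ are rational in $t$ and diverse at $t=1$. They are therefore diverse for all but finitely many $t\in[0,1]$. So regular populations are dense.

Finally, having a diverse point in a given ball is an open condition on $\mu$, so condition 1 defines a $G_\delta$ set. The ratio $F_m/F_n$ is unchanged when $U$ is multiplied on the right by an invertible matrix. Condition 2 thus needs checking only on the compact set $U^\top U=I$. When it holds there, derivatives of bounded order witness it, so it is open. ∎

### B. Noisy model

*Proof of Theorem 2:* Diversity forces $T-N\ge r\ge2N-1$. We recover, in turn, the signal space, a product of Laplace transforms, and its factors.

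*1) The eigenspace of the smallest eigenvalue of $\Psi$ is $\mathcal V^\perp$.* The law of $P$ is invariant under orthogonal maps that fix $\mathcal V$ pointwise. So $\Psi$ preserves $\mathcal V$ and is scalar on $\mathcal V^\perp$. Take unit vectors $u\in\mathcal V$ and $w\in\mathcal V^\perp$, and set $a=(u+w)/\sqrt2$, $b=(u-w)/\sqrt2$. Then
$$u^\top\Psi u-w^\top\Psi w=2\,\mathrm E\{a^\top Pb\},$$
and we must show that this is positive.

Condition on the signal matrix $V$, whose rows are the $v_n$, and on $B=S(I-aa^\top-bb^\top)S^\top$. The latter is almost surely invertible because $T-2\ge N$. The vectors $Sa$ and $Sb$ are then independent $\mathcal N(m,I_N)$, with $m=Vu/\sqrt2$. Put $x=B^{-1/2}Sa$ and $y=B^{-1/2}Sb$. The matrix inversion lemma gives
$$a^\top Pb=\frac{x^\top y}{(1+\|x\|^2)(1+\|y\|^2)-(x^\top y)^2}=\sum_{j\ge0}\frac{(x^\top y)^{2j+1}}{[(1+\|x\|^2)(1+\|y\|^2)]^{j+1}} .$$
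The terms share one sign and their sum is bounded, so we may integrate termwise. The conditional expectation is
$$\sum_{j\ge0}\left\|\mathrm E\left\{\frac{x^{\otimes(2j+1)}}{(1+\|x\|^2)^{j+1}}\right\}\right\|^2 .$$
Suppose $m\ne0$, and let $z\sim\mathcal N(m,I)$. For any bounded positive even function $\omega$, pairing $z$ with $-z$ shows that $\mathrm E\{m^\top z\,\omega(z)\}>0$. So the term $j=0$ is positive. Since $u\in\mathcal V$, we have $m\neq0$ with positive probability.

The same argument applies to $\mu'$, so both populations have the same $\mathcal V$.

*2) Removing the mixing.* Choose orthonormal coordinates in which $\mathcal V$ lies in the span of the first $T-N$ axes. Write $S=[Y\ \ E]$, where $E$ is an $N\times N$ standard Gaussian matrix independent of $Y$. Almost surely $Y=Y_1[I_N\ \ C]$ with $Y_1$ invertible.

The row space determines $E^{-1}Y$, and hence both $C$ and $Y_1^{-1}E$. For bounded $h\ge0$ and $\Xi\in\mathbb R^{N\times N}$, integrating out $E$ gives
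$$\mathrm E\big\{h(C)\,e^{\,i\,\mathrm{tr}(\Xi^\top Y_1^{-1}E)}\big\}=\mathrm E\big\{h(C)\,e^{-\frac12\mathrm{tr}(\Xi\Xi^\top(Y_1^\top Y_1)^{-1})}\big\}.$$
The matrices $\Xi\Xi^\top$ fill the positive semidefinite cone. By uniqueness of Laplace transforms, $Q_\mu$ determines the joint law of $C$ and $Y_1^\top Y_1$. It therefore determines the law of $Y^\top Y=\sum_ny_ny_n^\top$, where the $y_n$ are the rows of $Y$. These are independent, so $Q_\mu$ determines $\prod_nL_n$, where
$$L_n(\Theta)=\mathrm E\{e^{-y_n^\top\Theta y_n}\}$$
is defined on the convex open set of square matrices with $\Theta+\Theta^\top\succ0$.

*3) Factorization.* Each $L_n$ is positive and analytic. It satisfies (5), because $\partial_{ta}\partial_{t'b}$ multiplies the integrand by the product of the entries $t,a,t',b$ of $y_n$. The same holds for the transforms $L'_n$ of $\mu'$.

As $\theta\downarrow0$, the matrix $-\nabla\log L_n(\theta I)$ tends to the leading $(T-N)\times(T-N)$ block of $M_n+I$. So the gradients are diverse for small $\theta$, and Proposition 1 gives $L'_n=c_nL_n$ after reordering. Letting $\Theta\to0$ gives $c_n=1$.

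Thus $y_ny_n^\top$ has the same law under both populations, and by symmetry so does $y_n$. Dividing its characteristic function by that of the noise gives $\mu'_n=\mu_n$. ∎

## V. coreIVA: Oracle Separation with Coreset Selection

The discrepancy of [6] uses the kernel $\mathrm{tr}(PP')/N$, which sees only the mean embedding. We use its exponential [20] in the maximum mean discrepancy [21]:
$$D(Q,Q')^2=\iint e^{\mathrm{tr}(PP')/N-1}\,d(Q-Q')(P)\,d(Q-Q')(P').\tag{11}$$
Expanding the exponential shows that $D=0$ forces all polynomial moments to agree. Since the Grassmannian is compact, $D$ metrizes weak convergence of probability measures on it.

Let $\mathcal M$ be a class of candidate populations. In the standardized model it may be any known set that is compact in the $C^\infty$ topology. In the noisy model we take *all* populations. With $\delta=K_b^{-1/2}$, the method has the same three stages as in [6].

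1. *Partitioning step:* choose a probability measure $\tilde Q$ on at most $K_b$ of the embeddings, with $D(\tilde Q,Q_K)\le\delta$.
2. *Subset estimation step:* choose $\hat\mu\in\mathcal M$ that minimizes $D(Q_{\hat\mu},\tilde Q)$ to within $\delta$.
3. *Regression step:* separate each new dataset with the rule $\psi^{\hat\mu}$.

A coreset for step 1 exists, because $K_b$ independent draws from $Q_K$ give $\mathrm E\{D^2\}\le1/K_b$. Steps 2 and 3 follow the empirical Bayes pattern of [22], [23].

**Theorem 3 (oracle risk).** *Let $\mu\in\mathcal M$ satisfy the hypothesis of Theorem 1(a) or Theorem 2. For every $\varepsilon>0$ there is a size $K_b$, depending on $\varepsilon,\mu,\mathcal M$ but not on $K$ or the mixing matrices, with the following property. Almost surely, for all large $K$ and after reordering $\hat\mu$,*
$$\mathcal R(\psi^{\hat\mu})\le\mathcal R^*+\varepsilon .$$
*In the standardized model, if $\mathcal M$ consists of polynomial densities of bounded degree, then $K_b=O(\varepsilon^{-2})$ suffices.*

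*Proof:* Let $d(\mu',\mu)$ be the total variation distance between the two laws of $S$, minimized over reorderings. The loss lies in $[0,1]$, so $\mathcal R(\psi^{\hat\mu})\le\mathcal R^*+2d(\hat\mu,\mu)$. Almost surely $D(Q_K,Q_\mu)\le\delta/2$ for large $K$, and then
$$D(Q_{\hat\mu},Q_\mu)\le2D(\tilde Q,Q_\mu)+\delta\le4\delta .$$
It thus suffices to show that any sequence $\mu^j\in\mathcal M$ with $Q_{\mu^j}\to Q_\mu$ has a subsequence along which $d(\mu^j,\mu)\to0$.

*Standardized model.* By compactness, a subsequence of the densities converges uniformly to those of some $\mu'\in\mathcal M$. By (9), $Q_{\mu'}=Q_\mu$, and Theorem 1 applies.

*Noisy model.* Enlarge each signal space to dimension $T-N$, and pass to a subsequence along which these spaces converge to some $\bar{\mathcal V}$. Suppose that the laws $\mu_n^j$ are not tight. Then, along a further subsequence, $\|v_n\|$ exceeds a threshold tending to infinity with probability at least some $\eta>0$. So with probability at least $\eta-o(1)$, the row space contains a unit vector within $o(1)$ of $\bar{\mathcal V}$.

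The subspaces containing a unit vector within a given distance of $\bar{\mathcal V}$ form a closed set. Applying the portmanteau theorem and shrinking the distance, we find that $Q_\mu$ gives mass at least $\eta$ to subspaces meeting $\bar{\mathcal V}$ nontrivially. This is impossible, because $S$ has a Lebesgue density.

Hence a subsequence converges weakly to a population $\mu'$ supported in $\bar{\mathcal V}$. The densities of $v_n+e_n$ converge pointwise, so by Scheffé's lemma the laws of $S$ converge in total variation. Then $Q_{\mu'}=Q_\mu$, and Theorem 2 applies.

*Rate.* For polynomial densities of bounded degree, $\mu'\mapsto Q_{\mu'}$ is a smooth map from a finite-dimensional space into the Hilbert space normed by (11). If its derivative at $\mu$ is injective, then $d(\mu',\mu)\le C\,D(Q_{\mu'},Q_\mu)$ near $\mu$, and the rate follows from the first part.

Let $(h_n)$ be a null direction, with $\int h_n=0$, and let $\dot F_n$ be the transform (7) of $h_n$. By (10), $\sum_n\dot F_n/F_n$ is constant. Put $J_n=\nabla\log F_n$ and $\dot J_n=\nabla(\dot F_n/F_n)$. Differentiating (6) gives
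$$\sum_nd\Phi(J_n)[\dot J_n]=0$$
for every affine function $\Phi$ of the minors.

Suppose that $\dot J_1x\ne0$ at a diverse point. By (4) and Rado's theorem, there are $x_n,x'_n$ such that $\dot J_1x$ and the vectors $(J_1-J_n)x_n$, $(J_1-J_n)x'_n$, $n\ge2$, are independent. Take
$$\Phi(J)=(J-J_1)x\wedge\bigwedge_{n\ge2}\big[(J-J_n)x_n\wedge(J-J_n)x'_n\big].$$
Its derivative vanishes at $J_2,\dots,J_N$, while $d\Phi(J_1)[\dot J_1]\ne0$. This is a contradiction. So each $\dot J_n$ vanishes on a dense set, hence everywhere. As in Theorem 1, $h_n$ is then a multiple of $f_n$, and so it is zero. ∎

## VI. An Analytic Method for the Regressors

The analytic regression step of [6] is built from the matrices $\frac1K\sum_ks_n^{[k]}s_n^{[k]\top}$, which it approximates by separating a subset. In the noisy model, with sources scaled to unit noise level, these matrices tend to $M_n+I$. They can be estimated directly.

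**Theorem 4 (analytic method).** *In the noisy model, suppose that $r$ is known, $T\ge r+N+4$, and the signals have finite fourth moments. Suppose also that the $3N$ vectors $M_nx_i$ are linearly independent for some $x_1,x_2,x_3$. Then a randomized method returns $\hat M_n=M_n+O_P(K^{-1/2})$, up to reordering. It uses $K\cdot\mathrm{poly}(T)$ arithmetic operations and a fixed number of eigenvalue and singular value decompositions of size $\mathrm{poly}(T)$.*

*Proof:* *1) Signal space.* Average the embeddings of half of the datasets, and let $\hat\Pi$ project onto the top $r$ eigenvectors. By the eigenvalue gap proved in Section IV.B, $\eta=\|\hat\Pi-\Pi\|=O_P(K^{-1/2})$.

*2) Three moments.* Over the other half, average $\Lambda^pH$ for $p=1,2,3$, where
$$H=\hat\Pi X^\top\big[X(I-\hat\Pi)X^\top\big]^{-1}X\hat\Pi .$$
The mixing cancels, leaving $H=Y^\top W^{-1}Y$ with $Y=S\hat\Pi$ and $W=S(I-\hat\Pi)S^\top$.

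First suppose that $\hat\Pi=\Pi$. Then $W$ is standard Wishart with $q=T-r$ degrees of freedom and is independent of $Y$. Invariance under signed permutations and the Bartlett decomposition give
$$\mathrm E\{\Lambda^pW^{-1}\}=c_pI,\qquad c_p=\prod_{j=1}^p(q-N+j-2)^{-1}.$$
Regard matrices as elements of the commutative algebra $\bigoplus_p\Lambda^p\mathbb R^T\otimes\Lambda^p\mathbb R^T$, with product $(a\otimes b)(a'\otimes b')=(a\wedge a')\otimes(b\wedge b')$. In this algebra $B^p=p!\,\Lambda^pB$ and $(yy^\top)^2=0$. Independence of the rows of $Y$ therefore gives
$$\mathrm E\{\Lambda^pH\}=c_p\,\mathsf e_p(M_1+\Pi,\dots,M_N+\Pi),\tag{12}$$
where $\mathsf e_p$ is the elementary symmetric polynomial. (Both sides vanish if $p>N$.) By Newton's identities and the binomial theorem, $\sum_nM_n$ and $\sum_n\Lambda^3M_n$ are explicit polynomials in $\Pi$ and these three expectations.

Now condition on a general $\hat\Pi$. Given the signal matrix $V$, the matrices $Y$ and $W$ remain independent, and $W=(E+\Delta)(E+\Delta)^\top$. Here $E$ is $N\times q$ standard Gaussian and $\|\Delta\|_{\mathrm F}\le\eta\|V\|_{\mathrm F}$.

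Each diagonal entry of $\Lambda^pW^{-1}\succeq0$ is a product of inverse squared distances from a row of $E+\Delta$ to the span of the preceding rows, in a suitable order. Conditionally, each squared distance is noncentral $\chi^2$ with at least $q-N+1\ge5$ degrees of freedom. So $\Lambda^pW^{-1}$ has second moments bounded uniformly in $\Delta$.

The likelihood ratio of $E+\Delta$ to $E$ has variance $e^{\|\Delta\|_{\mathrm F}^2}-1$. By Cauchy–Schwarz for small $\Delta$, and boundedness otherwise, the mean of $\Lambda^pW^{-1}$ is within $C\|\Delta\|_{\mathrm F}$ of $c_pI$. Also $\|\Lambda^pS\|\le C\prod_n(1+\|s_n\|)$, which has a finite fourth moment. It follows that (12) holds up to $O(\eta)$ and that $\Lambda^pH$ has bounded variance. We thus obtain $\sum_nM_n$ and $\sum_n\Lambda^3M_n$ up to $O_P(K^{-1/2})$.

*3) Decomposition.* This step is a variant of the chiseling method [24], [25]. We first describe it for exact inputs. Draw Gaussian $x_1,x_2,x_3$, which almost surely satisfy the independence assumption. Let $E_n$ be the span of $M_nx_1,M_nx_2,M_nx_3$, and compute
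$$\tau=\sum_nM_nx_1\wedge M_nx_2\wedge M_nx_3 .$$
The column space of its unfolding is $\bigoplus_nE_n$. View $\tau$ as a trilinear form on the dual of this space, and solve the linear equations
$$\tau(Z\alpha,\beta,\gamma)=\tau(\alpha,Z\beta,\gamma)\quad\text{for all }\alpha,\beta,\gamma.$$
Taking $\alpha$ in one dual block and $\beta,\gamma$ in another shows that $Z$ preserves the blocks. Taking $\gamma=\alpha$ within a block shows that $Z\alpha$ is parallel to $\alpha$. So the solutions are exactly the maps that are scalar on each block. The transposed spectral projectors of a random solution split $\sum_nM_nx_i$ into its terms $M_nx_i$.

For any $w$, the vectors $b_n=M_nw$ now solve a linear system, because we know
$$\sum_nM_nx_i\wedge M_nx_j\wedge b_n\qquad(1\le i<j\le3).$$
The solution is unique. Indeed, if these sums vanish, contracting with covectors dual to $M_nx_i$ and $M_nx_j$ places $b_n$ in the span of those two vectors, and the three such planes meet only in $0$.

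With estimated inputs, we use singular subspaces of the known dimensions $3N$ and $N$, and take $Z$ to be the projection of a fixed random matrix onto the approximate solution space. We group its eigenvalues into triples by real part, and solve the last system by least squares. Each operation is smooth near the exact input, so the error remains $O_P(K^{-1/2})$. ∎

## VII. Results for Example Populations

### A. Correlated SCVs

Consider a population version of the block model simulated in [6]. Each signal $v_n$ is, up to sign, one of $R_n\ge2$ fixed group maps, chosen at random. If all the maps are linearly independent and $T\ge N+\sum_nR_n$, then Theorems 2 and 3 apply, however strongly the maps are correlated.

To see the gain, take $N=R_1=R_2=2$, with maps of length $a$ whose pairwise angles are at most $\phi<\pi/2$. As $a\to\infty$, the unit vector of the row space nearest to $\mathrm{range}(M_n)$ aligns with $s_n$, so $\mathcal R^*\to0$. By contrast, orthonormal estimates $y_1,y_2$ of unit vectors $u_1,u_2$ satisfy
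$$(y_1^\top u_1)^2+(y_2^\top u_2)^2\le1+\|u_1u_1^\top-u_2u_2^\top\|=1+\sin\angle(u_1,u_2).$$
Any method that returns orthogonal sources therefore has risk at least $(1-\sin\phi)/2-o(1)$, for every $K$.

### B. Some diversity is necessary

Let $N=2$ and $v_n=\pm m_n$, for fixed linearly independent maps $m_1,m_2$. Mixing the two maps by a $2\times2$ rotation changes the population but not the law of $P$, because the noise is rotation invariant. Here $M_1-M_2$ has rank 2. So Theorem 2 becomes false if $2|\mathcal I|-1$ is replaced by $2|\mathcal I|-2$ in (4).

The laws of $s_n/\|s_n\|$ in this example, reweighted by $\|s_n\|^{-3}$, give distinct standardized populations with the same measure (3). So Theorem 1(a) also needs a condition, however large $T$ is.

### C. The mean embedding is not enough

Split $\mathcal V$ into $N$ orthogonal subspaces of equal dimension at least 2, and let $v_n$ be standard Gaussian on the $n$th. Every such splitting gives a population that is identifiable by Theorem 2. By symmetry $\Psi$ is scalar on $\mathcal V$, so it is the same for all of them. This is why (11) must go beyond the mean.

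## VIII. Conclusion

We have shown that a growing number of datasets can take the place of both a growing number of samples and uncorrelated SCVs. In two nonparametric models, the distribution of the projection embeddings determines a product of solutions of John's equations. Under a diversity condition this product factors uniquely into the source laws. The factorization yields coresets with near-oracle risk, and under further assumptions an analytic estimator whose cost is linear in $K$.

The main limitation is the assumption that the sources vary independently across datasets. Our conditions are sufficient and are not claimed to be necessary. The statistical guarantees are asymptotic, with constants that depend on $N$, $T$ and the population. We give no efficient algorithm for the subset estimation step of Section V, and we have not tested the methods on data. Finally, Theorem 1 uses the determinants that prewhitening discards. Whether the unweighted row spaces identify generic smooth populations remains open.

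## References

[1] T. Kim, T. Eltoft, and T.-W. Lee, "Independent vector analysis: An extension of ICA to multivariate components," in *Proc. ICA*, 2006, pp. 165–172.

[2] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] M. Anderson, T. Adalı, and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[5] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[6] B. Gabrielson, H. Yang, T. Vu, V. Calhoun, and T. Adali, "Large-scale independent vector analysis (IVA-G) via coresets," *IEEE Trans. Signal Process.*, 2025.

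[7] Y. Guo and L. Tang, "A hierarchical model for probabilistic independent component analysis of multi-subject fMRI studies," *Biometrics*, vol. 69, 2013.

[8] S. J. Harrison et al., "Large-scale probabilistic functional modes from resting state fMRI," *NeuroImage*, vol. 109, 2015.

[9] A. F. Mejia et al., "Template independent component analysis: Targeted and reliable estimation of subject-level brain networks using big data population priors," *J. Amer. Statist. Assoc.*, vol. 115, 2020.

[10] D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen, "Identifying dependent components from multi-domain linear mixtures," arXiv:2610.28330, 2026.

[11] T. Pumir, A. Singer, and N. Boumal, "The generalized orthogonal Procrustes problem in the high noise regime," *Information and Inference*, vol. 10, 2021.

[12] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

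[13] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," arXiv:2103.15633, 2021.

[14] A. Taveira Blomenhofer and B. Lovitz, "Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions," arXiv:2608.21562, 2026.

[15] C. B. Allendoerfer, "Rigidity for spaces of class greater than one," *Amer. J. Math.*, vol. 61, 1939.

[16] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[17] F. John, "The ultrahyperbolic differential equation with four independent variables," *Duke Math. J.*, vol. 4, 1938.

[18] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.

[19] S. Helgason, *Integral Geometry and Radon Transforms*. Springer, 2011.

[20] M. T. Harandi, M. Salzmann, S. Jayasumana, R. Hartley, and H. Li, "Expanding the family of Grassmannian kernels: An embedding perspective," in *Proc. ECCV*, 2014, pp. 408–423.

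[21] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, 2012.

[22] H. Robbins, "An empirical Bayes approach to statistics," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956.

[23] J. Kiefer and J. Wolfowitz, "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters," *Ann. Math. Statist.*, vol. 27, 1956.

[24] P. A. Brooksbank, M. D. Kassabov, and J. B. Wilson, "Detecting null patterns in tensor data," arXiv:2408.17425.

[25] N. Vannieuwenhoven, "A chiseling algorithm for low-rank Grassmann decomposition of skew-symmetric tensors," arXiv:2410.14486, 2024.
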